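# ONLINE DISCRIMINATIVE SEQUENCE LEARNING WITH OPTIMAL REGRET FOR EVERY PROFILE OF LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a deterministic polynomial-time algorithm for training linear sequence recognizers online, with one ordinary decoding per round and any nonnegative loss. Its cumulative loss exceeds the hinge loss of any weight vector in a given ball by at most a constant times an explicit function of the observed losses and feature norms. For every list of such values, this function is the minimax regret up to a universal constant, in dimension at least four. For bounded losses and features, the guarantee is independent of the number of rounds and logarithmic in the radius of the ball.

## 1. INTRODUCTION

A phoneme recognizer can be trained one utterance at a time: it decodes the signal, compares the result with the transcription, and adjusts its weights. Its errors vary widely in size, from one wrong frame to a long garbled sentence, and a guarantee for this procedure should account for that variation.

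Crammer and Lee [1] studied this problem with second-order methods [2, 3, 4], which describe a collection of weight vectors by a mean and a covariance. Their Theorem 2, stated without proof, bounds the cumulative loss of their MATCH update after $m$ rounds by
$$(1+CR^2/2)\,L(\boldsymbol u)+O\big(\|\boldsymbol u\|\sqrt{m\log m}\big).$$
Here $L(\boldsymbol u)$ is the hinge loss of a comparator $\boldsymbol u\in\mathbb R^D$, $C$ is a parameter, and $R$ bounds the feature differences. The perceptron [5, 6] has coefficient one on $L(\boldsymbol u)$, but its additive term also grows with $m$.

Two lines of work remove this growth. Cutting-plane learners make a number of mistakes logarithmic in $\|\boldsymbol u\|$, for the zero-one loss on separable data [7, 8]. Recent work on inverse optimization gives bounds independent of $m$ [9, 10], which Sakaue [11] extended to noisy data. His result is the strongest we know for the present setting, but it is linear in the norm of the comparator. Randomized decoding gives bounds of another kind [12, 13], since there the comparator is also charged on rounds where the learner is right.

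We determine the best possible additive term as a function of the losses and feature norms of the individual rounds. A single algorithm attains it up to a constant, without knowing these values or any bound on them. It keeps one mean and several covariance matrices, and assigns each error to one matrix according to its size. In particular, if losses are at most $H$ and $\|\boldsymbol u\|\le U$, its cumulative loss is at most
$$L(\boldsymbol u)+O\Big(\sqrt{K\,L(\boldsymbol u)}+K\Big),\qquad K=K(U)=HD\log\Big(1+\frac{UR}{H\sqrt D}\Big).\tag{1}$$
This rate is optimal. The bound that follows from [11] has $UR\sqrt D\ge K$ in place of $K$.

## 2. METHODS

### 2.1. Problem Setting

On round $i$ the learner receives an input $\vec{\boldsymbol a}_i$ with a finite set of admissible outputs, and predicts
$$\hat{\vec p}_i\in\arg\max_{\vec p}\ \boldsymbol w_i\cdot\phi(\vec{\boldsymbol a}_i,\vec p).\tag{2}$$
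It then sees the correct output $\vec p_i$ and suffers $\ell_i=\ell(\vec p_i,\hat{\vec p}_i)\ge0$, where $\ell(\vec p,\vec p)=0$. The loss need not decompose over frames, so edit distance is allowed. Put
$$\boldsymbol\delta_i=\phi(\vec{\boldsymbol a}_i,\vec p_i)-\phi(\vec{\boldsymbol a}_i,\hat{\vec p}_i)\in\mathbb R^D,\qquad r_i=\|\boldsymbol\delta_i\|.$$
The only property of (2) that we use is $\boldsymbol w_i\cdot\boldsymbol\delta_i\le0$.

As in [1], we compare $\Lambda=\sum_i\ell_i$ with $L(\boldsymbol u)=\sum_i[\ell_i-\boldsymbol u\cdot\boldsymbol\delta_i]_+$, which is at most the usual structured hinge loss. The *regret* is
$$\mathrm{Reg}(\boldsymbol u)=\Lambda-L(\boldsymbol u)=\sum_i\min\{\ell_i,\ \boldsymbol u\cdot\boldsymbol\delta_i\}.\tag{3}$$
Rounds with $\ell_i=0$ or $r_i=0$ contribute at most zero to (3). The algorithm skips them, and from now on we number only the other rounds. The multiset of their pairs $(\ell_i,r_i)$ is the *profile* of the run.

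### 2.2. Model

The only parameter is a radius $U>0$. Define
$$s=U/\sqrt D,\qquad b_i=\min\{\ell_i,Ur_i\},\qquad c_i=\min\{\ell_i,sr_i\}.$$
The *level* of round $i$ is the integer $k\ge0$ with
$$4^{2^k-1}\le sr_i/c_i<4^{2^{k+1}-1}.\tag{4}$$
Let $I_k$ be the set of rounds of level $k$, and let $n_k=2^kD$. At higher levels the loss is small relative to the features, so the weights must be located more precisely.

A model $\theta=(\boldsymbol w,\Sigma_0,\Sigma_1,\dots)$ consists of a mean and one positive definite matrix per level. Write $\|\boldsymbol\delta\|_\Sigma=\sqrt{\boldsymbol\delta^\top\Sigma\boldsymbol\delta}$, and let $\zeta$ be uniform on $[-1,1]$. We measure the fit to one round by a smoothed, capped margin:
$$G_b(z,\sigma)=-\mathrm E\min\{z+\sigma\zeta,\ 2b\},\qquad f_{b,\boldsymbol\delta}(\boldsymbol w,\Sigma)=G_b(\boldsymbol w\cdot\boldsymbol\delta,\|\boldsymbol\delta\|_\Sigma).$$
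The function $G_b$ is jointly convex. It is nonincreasing and $1$-Lipschitz in $z$, and nondecreasing and $\frac12$-Lipschitz in $\sigma\ge0$. For $\sigma>0$ we have $G_b(0,\sigma)=\mathrm E[\sigma\zeta-2b]_+=[\sigma-2b]_+^2/(4\sigma)$, so
$$-G_b(z,\sigma)\le\min\Big\{2b,\ [z]_+-\frac{[\sigma-2b]_+^2}{4\sigma}\Big\}.\tag{5}$$
If $\sigma\le b$, then $\min\{z+\sigma\zeta,2b\}\ge\min\{z,b\}+\sigma\zeta$, so
$$-G_b(z,\sigma)\ge\min\{z,b\}\qquad(\sigma\le b).\tag{6}$$

The regularizer is twice the Kullback-Leibler divergence of $\mathcal N(\boldsymbol w,\Sigma)$ from $\mathcal N(\boldsymbol 0,s^2I)$:
$$\Omega(\boldsymbol w,\Sigma)=\frac{\|\boldsymbol w\|^2+\mathrm{Tr}\,\Sigma}{s^2}-\log\det\frac{\Sigma}{s^2}-D\ \ge0 .$$

### 2.3. Learning

Each level has a weight $\lambda_k\ge0$. After round $i$, with the current weights, the algorithm approximately minimizes
$$F_i(\theta)=\sum_k\Big[32\lambda_k\,\Omega(\boldsymbol w,\Sigma_k)+\sum_{j\in I_k,\ j\le i}f_{b_j,\boldsymbol\delta_j}(\boldsymbol w,\Sigma_k)\Big].\tag{7}$$
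Only levels that have received a round contribute, and they interact only through the mean. Each bracket resembles a Gaussian variational objective [14]. The weights grow by a rule in the style of AdaHedge [15]. Fig. 1 gives the details.

> **Input:** radius $U>0$
>
> **Initialize:** $\boldsymbol w_1=\boldsymbol 0$, and $\lambda_k=0$ for all $k$
>
> **For** $i=1,2,\dots$
>
> 1. Predict with (2), and observe $\ell_i$ and $\boldsymbol\delta_i$.
> 2. Find the level $k$ from (4).
> 3. Set $g_i=\min\{b_i,\ c_i^2/\lambda_k\}$, where $c_i^2/0=\infty$.
> 4. Set $\lambda_k\leftarrow\lambda_k+g_i/n_k$.
> 5. Find $\theta$ with $F_i(\theta)\le\inf F_i+g_i$, and let $\boldsymbol w_{i+1}$ be its mean.

**Fig. 1.** The learning algorithm. Rounds with $\ell_i=0$ or $\boldsymbol\delta_i=\boldsymbol 0$ cause no update.

Step 5 is tractable. Writing $\Sigma_k=A_k^2$ with $A_k\succ0$ makes (7) convex in $\boldsymbol w$ and the $A_k$. Let $\xi=\min\{s/2,\ g_i/\sum_{j\le i}r_j\}$. Clipping the eigenvalues of each $A_k$ to $[\xi,s]$ does not increase $\Omega$, and it raises $\|A_k\boldsymbol\delta_j\|$ by at most $\xi r_j$. It therefore costs at most $g_i/2$. Comparison with the model $(\boldsymbol 0,s^2I,s^2I,\dots)$ lets us assume $\|\boldsymbol w\|^2\le s^2U\sum_{j\le i}r_j/\max_k\lambda_k$. On this region the ellipsoid method reaches accuracy $g_i/2$. The number of real operations is polynomial in $D$, in $i$, and in the logarithm of the ratio between the largest and smallest of the numbers $\ell_j,Ur_j$.

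## 3. ANALYSIS

We show that two models with distant means can be merged into a model of larger volume that fits the data as well as they do on average. This is a soft version of the idea behind the method of inscribed ellipsoids [16]. The first lemma treats one dimension.

**Lemma 1** *For $z,z'\in\mathbb R$ and $\sigma,\sigma'\ge0$, define $\tilde\sigma\ge0$ by*
$$\tilde\sigma^2=\tfrac1{12}(\sigma^2+\sigma'^2)+\tfrac56\sigma\sigma'+\tfrac1{12}(z-z')^2 .$$
*Then $G_b\big(\frac{z+z'}2,\tilde\sigma\big)\le\frac12G_b(z,\sigma)+\frac12G_b(z',\sigma')$.*

**Proof:** Write $(z,z')=(\bar z+\alpha,\bar z-\alpha)$ and $(\sigma,\sigma')=(\bar\sigma+\beta,\bar\sigma-\beta)$. Then $\tilde\sigma^2=\bar\sigma^2+(\alpha^2-2\beta^2)/3$. If $\alpha^2\le2\beta^2$, the claim follows from convexity and monotonicity in $\sigma$.

Otherwise let $\gamma=\sqrt{(\alpha^2-2\beta^2)/3}$. For $|\zeta|\le1$ we have $\alpha^2\le2(\alpha+\beta\zeta)^2+2\beta^2$, and hence $\gamma\le|\alpha+\beta\zeta|$.

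Take $\zeta,\zeta'$ to be two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. The projection of this point on any unit vector is uniform on $[-1,1]$. Thus $\bar\sigma\zeta+\gamma\zeta'$ has the law of $\tilde\sigma\zeta$. Given $\zeta$, the variable $\gamma\zeta'$ has mean zero and lies between $\pm|\alpha+\beta\zeta|$. For the convex function $\psi(x)=-\min\{x,2b\}$ it follows that
$$\mathrm E\big[\psi(\bar z+\bar\sigma\zeta+\gamma\zeta')\mid\zeta\big]\le\tfrac12\sum_\pm\psi\big(\bar z+\bar\sigma\zeta\pm(\alpha+\beta\zeta)\big)=\tfrac12\psi(z+\sigma\zeta)+\tfrac12\psi(z'+\sigma'\zeta).$$
Taking expectations completes the proof. ∎

**Lemma 2** *Given $(\boldsymbol w,\Sigma)$ and $(\boldsymbol w',\Sigma')$, let $\tilde{\boldsymbol w}=(\boldsymbol w+\boldsymbol w')/2$ and $\boldsymbol v=\boldsymbol w'-\boldsymbol w$. There is $\tilde\Sigma\succ0$ such that, for all $b>0$ and $\boldsymbol\delta\ne\boldsymbol 0$,*
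$$f_{b,\boldsymbol\delta}(\tilde{\boldsymbol w},\tilde\Sigma)\le\tfrac12f_{b,\boldsymbol\delta}(\boldsymbol w,\Sigma)+\tfrac12f_{b,\boldsymbol\delta}(\boldsymbol w',\Sigma'),\tag{8}$$
$$\Omega(\tilde{\boldsymbol w},\tilde\Sigma)\le\tfrac12\Omega(\boldsymbol w,\Sigma)+\tfrac12\Omega(\boldsymbol w',\Sigma')-\frac{\|\boldsymbol v\|^2}{6s^2}-\frac1{16}\min\Big\{1,\frac{(\boldsymbol v\cdot\boldsymbol\delta)^2}{\|\boldsymbol\delta\|_{\Sigma'}^2}\Big\}.\tag{9}$$

**Proof:** Diagonalize simultaneously, so that $\Sigma=BB^\top$ and $\Sigma'=BE^2B^\top$ with $E$ positive diagonal. The geometric mean $M=BEB^\top$ satisfies $M\preceq(\Sigma+\Sigma')/2$ and $\det M=\sqrt{\det\Sigma\det\Sigma'}$. Put $\sigma=\|\boldsymbol\delta\|_\Sigma$, $\sigma'=\|\boldsymbol\delta\|_{\Sigma'}$ and $\Delta=|\boldsymbol v\cdot\boldsymbol\delta|$. By Cauchy-Schwarz, $\boldsymbol\delta^\top M\boldsymbol\delta\le\sigma\sigma'$. Define
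$$\tilde\Sigma=\tfrac1{12}(\Sigma+\Sigma')+\tfrac56M+\tfrac1{12}\boldsymbol v\boldsymbol v^\top\ \succeq M .$$
Then $\|\boldsymbol\delta\|_{\tilde\Sigma}$ is at most the $\tilde\sigma$ of Lemma 1 for $z=\boldsymbol w\cdot\boldsymbol\delta$ and $z'=\boldsymbol w'\cdot\boldsymbol\delta$. This gives (8).

For (9), note that
$$\|\tilde{\boldsymbol w}\|^2=\tfrac12(\|\boldsymbol w\|^2+\|\boldsymbol w'\|^2)-\tfrac14\|\boldsymbol v\|^2,\qquad\mathrm{Tr}\,\tilde\Sigma\le\tfrac12\mathrm{Tr}(\Sigma+\Sigma')+\tfrac1{12}\|\boldsymbol v\|^2.$$
These account for the term $\|\boldsymbol v\|^2/(6s^2)$. All eigenvalues of $M^{-1/2}\tilde\Sigma M^{-1/2}$ are at least one, so their product is at least the largest of them. Therefore
$$\frac{\det\tilde\Sigma}{\det M}\ge\frac{\boldsymbol\delta^\top\tilde\Sigma\boldsymbol\delta}{\boldsymbol\delta^\top M\boldsymbol\delta}\ge\frac56+\frac{\sigma^2+(\sigma'^2+\Delta^2)}{12\sigma\sigma'}\ge\frac56+\frac16\sqrt{1+\frac{\Delta^2}{\sigma'^2}},$$
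where the last step is the AM-GM inequality. Let $y=\min\{1,\Delta^2/\sigma'^2\}$. Since $\sqrt{1+y}\ge1+2y/5$, the logarithm of the right side is at least $\log(1+y/15)\ge y/16$. ∎

The next lemma limits how far one round can lower the optimum.

**Lemma 3** *Let $F$ have the form (7), and let $\theta$ have mean $\boldsymbol w$ and satisfy $F(\theta)\le\inf F+\epsilon$. Suppose $\boldsymbol\delta\ne\boldsymbol 0$, $\boldsymbol w\cdot\boldsymbol\delta\le0$ and $b>0$, and put $c=\min\{b,s\|\boldsymbol\delta\|\}$. Then for every level $k$ and every model $\theta'$,*
$$F(\theta')+f_{b,\boldsymbol\delta}(\boldsymbol w',\Sigma_k')\ge\inf F-\epsilon-\min\{2b,\ 64c^2/\lambda_k\}.$$

**Proof:** Write $\lambda=\lambda_k$, $f=f_{b,\boldsymbol\delta}(\boldsymbol w',\Sigma'_k)$, $\sigma=\|\boldsymbol\delta\|_{\Sigma_k'}$ and $\Delta=|(\boldsymbol w'-\boldsymbol w)\cdot\boldsymbol\delta|$. Merge $\theta$ and $\theta'$ by applying Lemma 2 at each level. The merged mean is the same at all levels, so the result is a model, and its value is at least $\inf F$. Keeping the negative terms of (9) only at level $k$ gives
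$$F(\theta')\ge\inf F-\epsilon+Q,\qquad Q=4\lambda\Big(\frac{\Delta^2}{s^2\|\boldsymbol\delta\|^2}+\min\Big\{1,\frac{\Delta^2}{\sigma^2}\Big\}\Big).$$
By (5), $-f\le2b$. It remains to show that $-f-Q\le64c^2/\lambda$ when $\lambda>0$. Since $\boldsymbol w\cdot\boldsymbol\delta\le0$, we have $[\boldsymbol w'\cdot\boldsymbol\delta]_+\le\Delta$, so (5) also gives $-f\le\Delta$.

If $c=s\|\boldsymbol\delta\|$, then $-f-Q\le\Delta-4\lambda\Delta^2/c^2\le c^2/(16\lambda)$. Otherwise $c=b$, and there are three cases.

- If $\Delta\ge\sigma/16$, then $-f-Q\le2b-\lambda/64\le64b^2/\lambda$.
- If $\Delta<\sigma/16$ and $\sigma\ge4b$, then (5) gives $-f\le\Delta-\sigma/16<0$.
- If $\Delta<\sigma/16$ and $\sigma<4b$, then $-f-Q\le\Delta-\lambda\Delta^2/(4b^2)\le b^2/\lambda$. ∎

Our main theorem is stated in terms of the following function of the profile:
$$\Psi=\sum_{k\ge0}\Psi_k,\qquad\Psi_k=\inf_{\lambda>0}\Big[\,n_k\lambda+\sum_{i\in I_k}\min\{\ell_i,\ c_i^2/\lambda\}\Big].\tag{10}$$

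**Theorem 4** *On every finite sequence of examples, and for every $\boldsymbol u\in\mathbb R^D$, the algorithm of Fig. 1 satisfies*
$$\Lambda\le L(\boldsymbol u)+514\,\max\{1,\|\boldsymbol u\|/U\}\,\Psi .$$

**Proof:** By (3), $\mathrm{Reg}(\boldsymbol u)\le t\,\mathrm{Reg}(\boldsymbol u/t)$ for $t\ge1$, so we may assume $\|\boldsymbol u\|\le U$. Let $m$ be the number of updates and $\lambda_k$ the final weights. Put $Z=\sum_ig_i=\sum_kn_k\lambda_k$.

We first bound $\inf F_m$ from below. The weights never decrease and $\Omega\ge0$, so $F_i$ is at least $F_{i-1}$ plus the new data term. Lemma 3 gives
$$\inf F_i\ge\inf F_{i-1}-g_{i-1}-64g_i,$$
where $F_0\equiv0$ and $g_0=0$. Hence $\inf F_m\ge-65Z$.

Next we evaluate $F_m$ at the mean $\boldsymbol u$ and the matrices $\Sigma_k=\tau_k^2I$, where $\tau_k=s\,4^{1-2^{k+1}}$. For $i\in I_k$, (4) gives $\tau_kr_i\le c_i\le b_i$. By (6) and $\boldsymbol u\cdot\boldsymbol\delta_i\le Ur_i$, the data term of round $i$ is at most
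$$-\min\{b_i,\boldsymbol u\cdot\boldsymbol\delta_i\}=-\min\{\ell_i,\boldsymbol u\cdot\boldsymbol\delta_i\}.$$
Also $\Omega(\boldsymbol u,\tau_k^2I)\le D+2D(2^{k+1}-1)\log4\le6n_k$. Thus $-65Z\le192Z-\mathrm{Reg}(\boldsymbol u)$, that is, $\mathrm{Reg}(\boldsymbol u)\le257Z$.

It remains to show that $n_k\lambda_k\le2\Psi_k$ for every nonempty level. Fix $\lambda>0$. Let $j$ be the last round of $I_k$ that begins with the weight of level $k$ below $\lambda$. The earlier rounds of $I_k$ have $\sum g_i<n_k\lambda$. The later ones have $g_i\le\min\{\ell_i,c_i^2/\lambda\}$. For round $j$ itself, we have $g_j\le\ell_j$ and
$$g_j\le b_j\le\sqrt D\,c_j\le n_k\lambda+c_j^2/\lambda .$$
Adding these bounds,
$$n_k\lambda_k=\sum_{i\in I_k}g_i\le2n_k\lambda+\sum_{i\in I_k}\min\{\ell_i,c_i^2/\lambda\}.$$
Taking the infimum over $\lambda$ completes the proof. ∎

The hinge loss thus enters with coefficient exactly one, and no bound on the losses or features is assumed. Upper estimates of $\Psi$ give more familiar forms.

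**Corollary 5** *(a) Every profile has $\Psi\le3U\sqrt{\sum_ir_i^2}$.*

*(b) If $\ell_i\le H$ and $r_i\le R$ on all rounds, then $\Psi\le5\sqrt{K\Lambda}$. Hence (1) holds for all $\|\boldsymbol u\|\le U$.*

*(c) Given $H$, $R$ and $\eta\in(0,1]$ but no radius, a restarted version of the algorithm satisfies, for all $\boldsymbol u\in\mathbb R^D$,*
$$\Lambda\le(1+\eta)L(\boldsymbol u)+O\big((K(\|\boldsymbol u\|)+HD)/\eta^2\big).$$

**Proof:** From (10) and (4),
$$\Psi_k\le2\Big(n_k\sum_{i\in I_k}c_i^2\Big)^{1/2},\qquad c_i\le sr_i4^{1-2^k}\quad(i\in I_k).$$
Part (a) follows by Cauchy-Schwarz, since $\sum_k2^k16^{1-2^k}<2$.

For (b), let $x=sR/H$ and $h_k=H\min\{1,x4^{1-2^k}\}$. Then $c_i^2\le h_k\ell_i$ on $I_k$, so $\Psi\le2\sqrt{\Lambda\sum_kn_kh_k}$. The function $\log(1+y)-\log(1+y/4)$ is increasing and concave, vanishes at $0$, and exceeds $2/5$ at $1$. It is therefore at least $\frac25\min\{1,y\}$. Grouping terms into dyadic blocks and telescoping,
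$$\sum_kn_kh_k\le2HD\sum_{t\ge0}\min\{1,x4^{-t}\}\le5HD\log(1+x)=5K.$$
So $\Lambda\le L(\boldsymbol u)+C_0\sqrt{K\Lambda}$ with $C_0=2570$. Solving for $\Lambda$ gives (1).

For (c), run epochs $j=0,1,\dots$ with radii $U_j$ defined by $K_j=K(U_j)=2^jHD$. End epoch $j$ as soon as its loss reaches $K_j/\nu^2$, where $\nu=\eta/(6C_0)$. Its loss is then at most $2K_j/\nu^2$. Let $j^*$ be the first index with $U_{j^*}\ge\|\boldsymbol u\|$, so that $K_{j^*}\le HD+2K(\|\boldsymbol u\|)$.

The epochs up to $j^*$ have total loss, and hence regret, at most $4K_{j^*}/\nu^2$. By (b), a later epoch $j$ has regret at most $\sqrt2\,C_0K_j/\nu$. This is at most $3C_0\nu=\eta/2$ times the loss of the preceding epoch. Hence $(1-\eta/2)\Lambda\le L(\boldsymbol u)+4K_{j^*}/\nu^2$, which gives (c). ∎

Lemma 3 also yields a log-determinant bound comparable to that of [1]. Use a single level with a fixed weight $\lambda>0$, set $b_i=\ell_i$, and minimize exactly. Let $S=\sum_i\boldsymbol\delta_i\boldsymbol\delta_i^\top/\ell_i^2$. The matrix $\Sigma=(I/s^2+S)^{-1}$ has $\|\boldsymbol\delta_i\|_\Sigma\le\ell_i$, so evaluating the objective at $(\boldsymbol u,\Sigma)$ gives, for every $\boldsymbol u$,
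$$\mathrm{Reg}(\boldsymbol u)\le32\lambda\big(\|\boldsymbol u\|^2/s^2+\log\det(I+s^2S)\big)+\frac{64}\lambda\sum_i\ell_i^2 .$$
The squared margins of $\boldsymbol u$, which enter [1] through $\boldsymbol u^\top\Sigma_{m+1}^{-1}\boldsymbol u$, do not appear.

## 4. THEORETICAL EVALUATION

We compare Theorem 4 first with the best that any learner can achieve, and then with earlier guarantees.

**Setting:** The learner may now be randomized and nonlinear, and may know the profile in advance. To *pose* a vector $\boldsymbol x$ at cost $\ell$, the environment presents an input with two admissible outputs. They have features $\pm\boldsymbol x/2$, and confusing them costs $\ell$. A fair coin selects the correct output, and the input is repeated until the learner errs. That round has loss $\ell$ and $\boldsymbol\delta=y\boldsymbol x$ for some sign $y$. The other rounds contribute nothing to (3). Against a deterministic learner the error can be forced at once.

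**Theorem 6** *Let $D\ge4$ and $U>0$, and fix any finite multiset of pairs $(\ell_i,r_i)$ of positive numbers. There is an adaptive environment such that, against any learner and with probability one, the run is finite and has exactly this profile, and some $\boldsymbol u$ with $\|\boldsymbol u\|\le U$ satisfies*
$$\Lambda\ge L(\boldsymbol u)+\Psi/34 .$$

The proof nests the orthogonal adversary of online linear optimization [17] inside a search over shrinking discs. Its comparison of an infimum like (10) with a sum of Euclidean norms follows an idea of [18].

**Proof:** We describe two environments and use whichever has the larger guarantee. Choose unit vectors $\boldsymbol e_0,\boldsymbol e_*$ and $D'=\lfloor D/2\rfloor-1\ge D/5$ planes, all mutually orthogonal.

*Cells.* A cell is a plane together with a stage $t\ge1$. Level $0$ owns the cells with $t=1$, and level $k\ge1$ owns those with $2^{k-1}<t\le2^k$. So level $k$ owns $N_k\ge n_k/10$ cells.

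Sort $I_k$ by decreasing $c_i$ and deal its indices cyclically to these cells. Let $T_k$ consist of the first $N_k$ indices, or all of them if there are fewer. Define
$$W_k=\sum_{i\in I_k\setminus T_k}c_i^2,\qquad Y_k=\sum_{\text{cells }X\text{ of level }k}\Big(\sum_{i\in X}c_i^2\Big)^{1/2}.$$
Clearly $Y_k\ge\sum_{i\in T_k}c_i$. Every value dealt in one pass is at least every value dealt in the next, so each cell has $\sum_{i\in X}c_i^2\ge W_k/N_k$. Hence $Y_k\ge\sqrt{N_kW_k}$, and $2\sqrt{n_kW_k}\le7Y_k$.

For $k\ge1$ we have $c_i=\ell_i$ on $I_k$, and therefore
$$\Psi_k\le\sum_{i\in T_k}c_i+2\sqrt{n_kW_k}\le8Y_k.$$
For $k=0$, let $\Psi'$ be the infimum in (10) with $T_0$ in place of $I_0$. Adding $\sqrt{W_0/D}$ to the variable $\lambda$ shows that $\Psi_0\le\Psi'+2\sqrt{DW_0}$. Altogether,
$$\Psi\le\Psi'+8\sum_kY_k.\tag{11}$$

*First environment.* In each plane we construct nested discs with centers $\boldsymbol o_t$ and radii $\rho_t=s4^{1-t}$, starting from $\boldsymbol o_1=\boldsymbol 0$. Let $u_0=U/\sqrt2\ge s$.

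At stage $t$, set $\boldsymbol q=\boldsymbol 0$ and process the indices of the cell $X$ in turn. For index $i$, choose a unit vector $\boldsymbol e$ in the plane orthogonal to $\boldsymbol q$, and pose at cost $\ell_i$ the vector
$$\boldsymbol x_i=\frac{c_i}{2\rho_t}\Big(\boldsymbol e-\frac{\boldsymbol e\cdot\boldsymbol o_t}{u_0}\boldsymbol e_0\Big)+\beta_i\boldsymbol e_* .$$
Since $\|\boldsymbol o_t\|\le s$, the first summand has norm at most $c_i/\rho_t$. This is at most $r_i$ by (4), because $t\le2^k$. We choose $\beta_i$ so that $\|\boldsymbol x_i\|=r_i$. When the learner errs, with sign $y_i$, add $y_ic_i\boldsymbol e$ to $\boldsymbol q$.

At the end of the stage, $\|\boldsymbol q\|^2=\sum_{i\in X}c_i^2$ by orthogonality. Set $\boldsymbol o_{t+1}=\boldsymbol o_t+\frac34\rho_t\,\boldsymbol q/\|\boldsymbol q\|$, or keep the center if the cell is empty. The new disc lies inside the old one.

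Let $\boldsymbol u$ have coordinate $u_0$ along $\boldsymbol e_0$, the final center as its component in each plane, and no other component. Then $\|\boldsymbol u\|^2\le U^2/2+D's^2\le U^2$.

Consider a cell $X$ of stage $t$, and let $\boldsymbol o$ be the final center of its plane. For $i\in X$,
$$\boldsymbol u\cdot\boldsymbol\delta_i=\frac{y_ic_i\,\boldsymbol e\cdot(\boldsymbol o-\boldsymbol o_t)}{2\rho_t}\le\frac{c_i}2\le\ell_i .$$
The cell therefore contributes $\boldsymbol q\cdot(\boldsymbol o-\boldsymbol o_t)/(2\rho_t)$ to (3). Since $\|\boldsymbol o-\boldsymbol o_{t+1}\|\le\rho_t/4$, this is at least $\|\boldsymbol q\|/4$. Summing over cells, $\mathrm{Reg}(\boldsymbol u)\ge\frac14\sum_kY_k$.

*Second environment.* Assume $T_0\ne\emptyset$, as otherwise $\Psi'=0$. Since $|T_0|\le D'$, there are orthonormal vectors $\boldsymbol e_i$, $i\in T_0$, orthogonal to $\boldsymbol e_*$. Pose $r_i\boldsymbol e_i$ for $i\in T_0$ and $r_i\boldsymbol e_*$ for all other $i$, each at cost $\ell_i$.

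By continuity there is $\lambda>0$ for which the numbers $z_i=\min\{\ell_i,s^2r_i^2/\lambda\}$ satisfy $\sum_{T_0}z_i=D\lambda$. Let $\boldsymbol u=\sum_{T_0}y_i(z_i/r_i)\boldsymbol e_i$. Then
$$\|\boldsymbol u\|^2\le\frac{s^2}\lambda\sum_{T_0}z_i=U^2,\qquad\mathrm{Reg}(\boldsymbol u)=\sum_{T_0}z_i=\tfrac12\Big(D\lambda+\sum_{T_0}z_i\Big)\ge\Psi'/2 .$$

By (11), the larger of $\frac14\sum_kY_k$ and $\Psi'/2$ is at least $\Psi/34$. ∎

**Corollary 7** *Let $D\ge4$ and $L^*\ge0$. With losses at most $H$ and feature differences of norm at most $R$, any learner can be forced to suffer*
$$\Lambda\ge L^*+\tfrac1{160}\max\{\sqrt{KL^*},\ K\}$$
*while some $\boldsymbol u$ with $\|\boldsymbol u\|\le U$ has $L(\boldsymbol u)=L^*$.*

**Proof:** Let $h=\min\{H,sR\}\le K$. The pair $(h,R)$ has a level $k$ with $2^{k+1}>1+\log_4(sR/h)$, which implies $n_kh\ge K/4$.

If $L^*\ge K$, apply Theorem 6 to $m=\lfloor L^*/h\rfloor\ge L^*/(2h)$ copies of this pair. Then $\Psi=\min\{mh,2h\sqrt{n_km}\}\ge\frac12\sqrt{KL^*}$, and $L(\boldsymbol u)\le mh\le L^*$.

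If $L^*<K$, run the first environment with $N_k$ copies, one per cell, but pose each vector at cost $h/4$. Every error has $\boldsymbol u\cdot\boldsymbol\delta_i\ge h/4$. So $L(\boldsymbol u)=0$ and $\Lambda=N_kh/4\ge K/160$.

In both cases, finish by posing the zero vector at suitable costs until $L(\boldsymbol u)=L^*$. This leaves the regret unchanged. ∎

**Results:** Theorems 4 and 6 place the minimax regret of every profile between $\Psi/34$ and $514\Psi$. Table 1 lists the guarantees together. The entry for [11] follows from its Theorem 1 applied to the gradients $-\boldsymbol\delta_i$. The linearized regret $\sum_i(\boldsymbol u-\boldsymbol w_i)\cdot\boldsymbol\delta_i$ dominates (3), and the negative parts of its terms sum to at most $L(\boldsymbol u)$.

| Method | Bound on $\Lambda$ | Remarks |
|---|---|---|
| MATCH [1] | $(1+CR^2/2)L+O(U\sqrt{m\log m})$ | $C,R,D$ fixed |
| Perceptron [5, 6] | $L+UR\sqrt m$ | |
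| Cutting planes [7, 8] | $O(D\log(2+UR))$ | zero-one loss, $L=0$ |
| Sakaue [11] | $L+O(\sqrt{K'L}+K')$ | $K'=UR\sqrt D$ |
| **Corollary 5** | $L+O(\sqrt{KL}+K)$ | optimal for each $D\ge4,U,R,H,L$ |
| **Theorem 4** | $L+O(\Psi)$ | optimal for each profile, $D\ge4$ |

**Table 1.** Bounds for $\|\boldsymbol u\|\le U$, with $L=L(\boldsymbol u)$.

Even the optimal worst-case bound (1) can be far weaker than Theorem 4. Suppose $s\ge1$ and $r_i=\ell_i$, so that all rounds share one level with $n=n_k=\Theta(D\log(1+s))$. Let $n^3$ rounds have loss $1$ and one long utterance have loss $n^2$. Then $K=\Theta(\Lambda)$, and (1) says nothing. Taking $\lambda=n$ in (10) gives $\Psi\le3n^2\le3\Lambda^{2/3}$.

These guarantees have a computational price. The algorithm stores its past errors and uses full matrices, so it is slower than the updates of [1] and [11]. Unlike [11], it also uses the loss values. We have not tested it on speech data. It remains open whether the regret $O(\Psi)$ can be attained in $O(D^2)$ time per round, or for all radii $U$ at once.
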